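# How Many Scenarios Does Stochastic Steiner Forest Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider *scenario sparsification* for the two-stage stochastic Steiner forest problem. Given an $n$-vertex graph and an explicit list of weighted scenarios, we want to keep and reweight a few of them so that the expected second-stage cost of every first-stage purchase is preserved to within a factor $1+\epsilon$. How many must be kept? The sample average method gives a bound that grows with the inflation factor. We show that for fixed $\epsilon\le 1/5$ and $\delta=2^{-1/\epsilon}$, the worst-case answer lies between $\Omega(n^{2-16\delta/\epsilon})$ and $\tilde O(n^{2-\delta/4})$. If scenarios have at most $t$ terminals, for fixed $t\ge2$ and $\epsilon<1/t$, the answer is $\tilde\Theta(n^{2-1/t})$. In particular, it is $\tilde\Theta(n^{3/2})$ for multicommodity rent-or-buy. The upper bounds come from a randomized polynomial-time algorithm that reads neither the graph nor the inflation factor.

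**Keywords:** Stochastic Optimization, Steiner Forest, Sparsification

## 1. INTRODUCTION

Algorithms for two-stage stochastic problems often begin by replacing the input distribution with a short list of scenarios. The constant-factor approximation for *Stochastic Steiner Forest* by Gupta and Kumar [13] is an example. Here we have a connected graph $G=(V,E)$ with $n$ vertices and nonnegative edge costs $c_e$, and an inflation factor $\lambda$. Each scenario $D$ is a set of vertex pairs and has probability $w_D$. We buy edges $F\subseteq E$ before the scenario is known, and afterwards connect its pairs at $\lambda$ times the original prices. The objective is

$$c(F)+\lambda\, Q(F),\qquad Q(F)=\sum_D w_D\,\mathsf{opt}_{G/F}(D), \tag{1.1}$$

where $\mathsf{opt}_{G/F}(D)$ is the cost of a cheapest Steiner forest for $D$ once $F$ is free.

Gupta and Kumar use sampling to reduce to $\mathrm{poly}(n,\lambda,1/\epsilon)$ scenarios, and read the result as a rent-or-buy problem with one demand group per scenario. In the black-box model, the number of samples must grow with $\lambda$ [23]. But once the list is in hand, how much of it is needed?

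Call new nonnegative weights $w'$ on the given scenarios an *$\alpha$-sparsifier* if the corresponding function $Q'$ satisfies

$$Q(F)/\alpha\le Q'(F)\le\alpha\,Q(F)\qquad\text{for all }F\subseteq E .$$

Its *size* is the number of nonzero weights. This condition is equivalent to preserving (1.1) within a factor $\alpha$ for all $F$ and all $\lambda$. The new weights need not sum to one, since their total can be absorbed into $\lambda$.

Let $s(n,\alpha)$ be the least size that suffices for all $n$-vertex instances. Let $s_t(n,\alpha)$ be the same quantity when each scenario has at most $t$ terminals. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$.

**Theorem 1.1** *Fix $0<\epsilon\le1/5$ and let $\delta=2^{-1/\epsilon}$. Then*
$$\Omega\big(n^{2-16\delta/\epsilon}\big)\le s(n,1+\epsilon)\le\tilde O\big(n^{2-\delta/4}\big).$$

So a subquadratic number of scenarios always suffices, and the saving in the exponent is $2^{-(1+o(1))/\epsilon}$ as $\epsilon\to0$. In several cases we find the exponent exactly.

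**Theorem 1.2** *For fixed $t$ and $\alpha$:*

*(i) $s_t(n,\alpha)=\tilde\Theta(n^{2-1/t})$ if $t\ge3$ and $1<\alpha<1+1/t$;*

*(ii) $s_2(n,\alpha)=\tilde\Theta(n^{3/2})$ if $1<\alpha<3$;*

*(iii) $s(n,\alpha)=\tilde\Theta(n^{3/2})$ if $2<\alpha<3$.*

Part (ii) is the multicommodity rent-or-buy problem. All the lower bounds concern reweighted subsets of the given scenarios, and they hold for uniform distributions on graphs with $O(n)$ edges. All the upper bounds follow from one algorithm. Write $\rho_t=1+1/\lfloor\log_2t\rfloor$.

**Theorem 1.3** *There is a randomized polynomial-time algorithm that takes an explicit list of weighted scenarios on $V$, an integer $t\ge2$ and $\epsilon\in(0,1)$, and has the following guarantee. For each fixed graph $G$ on $V$, with probability at least $1-1/n$, it outputs a $(\rho_t+\epsilon)$-sparsifier of size*
$$O\big(n^{2-1/t}\,\epsilon^{-3}\log^{13}(n/\epsilon)\big).$$
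*If every scenario has at most $t$ terminals, the factor is $1+\epsilon$. The hidden constant is absolute.*

The exponent $2-1/t$ has a simple explanation. A purchase $F$ matters only through its components, so it carries $\tilde O(n)$ bits. A set of $q$ vertices has about $q^t$ subsets of size $t$, and for $q=n^{1/t}$ a purchase can control the Steiner tree costs of all these subsets separately. Such a set may therefore need about $n$ scenarios, and there is room for $n/q$ such sets.

The main work is to show that scenarios with many terminals are no worse, up to the factor $\rho_t$. A union bound over all purchases gives only $\tilde O(n^2)$. To do better, we must describe the costs of all scenarios approximately using far fewer than $n$ bits. There are two obstacles. A scenario may have $n$ terminals, so small movements of its terminals add up. Moreover, recording where each vertex moves already takes $n$ bits.

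We handle both by extracting many disjoint *bundles* of scenarios, each of which nearly spans all the remaining ones. For any purchase, some bundles are cheap. We use these to move the terminals, scale by scale, onto a small set of *anchors*. The number of terminals that move halves whenever the distance doubles, and the whole movement is determined by a short list of exceptional pairs.

### 1.1 Related Work

The first constant-factor approximation for Stochastic Steiner Forest is due to Gupta and Kumar [13], who later gave a simpler one based on cost sharing [14]. The sample average method is analyzed in [7], and its bounds grow polynomially with $\lambda$. Scenario reduction has also been studied extensively in stochastic programming, mainly through distances between distributions [10]. We know of no earlier worst-case bounds, independent of $\lambda$, on preserving (1.1).

Sparsifiers of near-linear size are known for graph cuts [3], hypergraph cuts [8] and sums of symmetric submodular functions [15]. General submodular sums are treated in [22, 1]. These results do not apply here, since the recourse cost is not submodular in $F$. Our lower bounds show that near-linear size is in fact impossible for $\alpha<3$.

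Several of our tools come from earlier work. The bundles generalize the forest packings of Nagamochi and Ibaraki [19], which Fung et al. [12] used for sampling. Importance sampling with a union bound is standard for coresets [16]. Assigning each coordinate to a net of suitable accuracy goes back to Bourgain, Lindenstrauss and Milman [5]. The ratio $\rho_t$, and the weighted binary tree in our lower bound, are from Borchers and Du [4]. Their theorem was used to compress a single Steiner tree instance in [18]. Our lower-bound gadget for $t=2$ is the bipartite graph familiar from lower bounds for spanners and distance oracles [20, 24].

## 2. NOTATION AND PRELIMINARIES

Metrics may have zero distances, and logarithms are to base 2. For a metric $d$ on $V$, let $\mathsf{opt}_d(D)$ be the cost of a cheapest Steiner forest for $D$, and let $\mathsf{st}_d(X)$ be the cost of a cheapest Steiner tree for $X\subseteq V$. Put $Q(d)=\sum_Dw_D\,\mathsf{opt}_d(D)$. The metric of $G/F$ depends only on the components of $F$, so each graph gives rise to at most $n^n$ metrics.

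We view a scenario as a graph on $V$, and a family of scenarios as the union of these graphs. The *rank* $r(D)$ is $n$ minus the number of components, and $r(D\mid A)=r(D\cup A)-r(A)$. This quantity can only decrease as $A$ grows. A graph of rank $r$ has at most $2r$ non-isolated vertices.

For a map $\varphi:V\to V$, let $\varphi D$ consist of the pairs $\{\varphi(u),\varphi(v)\}$ with $\{u,v\}\in D$ and $\varphi(u)\ne\varphi(v)$.

**Claim 2.1** *Let $\varphi,\psi:V\to V$, and let $H$ be a set of edges. Suppose that for each $\{u,v\}\in D$, either both maps identify $u$ with $v$, or $H$ connects $\varphi(u)$ to $\psi(u)$ and $\varphi(v)$ to $\psi(v)$. Then $|\mathsf{opt}_d(\varphi D)-\mathsf{opt}_d(\psi D)|\le d(H)$.*

PROOF. Adding $H$ to a solution for either instance gives a solution for the other. □

We use two published results.

**Theorem 2.2 (Borchers and Du [4])** *For every metric $d$, set $X\subseteq V$ and $t\ge2$, there are subsets $X_1,\dots,X_s\subseteq X$ of size at most $t$ that form a connected hypergraph on $X$ and satisfy $\sum_i\mathsf{st}_d(X_i)\le\rho_t\,\mathsf{st}_d(X)$.*

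**Theorem 2.3 (Bartal [2]; see also [6, 11])** *There is a constant $C$ such that, for every metric on at most $n$ points and every $\Delta>0$, some random partition into clusters of diameter at most $\Delta$ separates each pair $u,v$ with probability at most $C\log n\cdot d(u,v)/\Delta$.*

We now reduce Theorem 1.3 to the case of nearly equal weights, which is handled in Sections 3 and 4. Assume $\epsilon\le1/6$. Let $m$ be an upper bound on the number of scenarios, and put $\ell=\lceil\log(mn/\epsilon)\rceil$. Let $\alpha=1$ if all scenarios have at most $t$ terminals, and $\alpha=\rho_t\le2$ otherwise.

**Theorem 2.4** *Suppose all weights lie in $[1,2)$ and the union of the scenarios has rank $r$. A randomized polynomial-time algorithm finds weights $w'_D\le m\,w_D$ with the following property. For any fixed set of at most $n^n$ metrics, with probability at least $1-(mn)^{-4}$, there are $O(r\,n^{1-1/t}\ell^{12}/\epsilon^3)$ nonzero weights, and $Q'(d)$ is within a factor $\alpha(1+O(\epsilon))$ of $Q(d)$ for every metric $d$ in the set.*

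**Proof of Theorem 1.3.** Let $\mathcal G_g$ be the scenarios with weight in $[2^g,2^{g+1})$, and let $Q_g$ be their contribution to $Q$. Put $b=\lceil\log(4m^2/\epsilon)\rceil$. Let $\psi_g$ send each vertex to a fixed representative of its component in $\mathcal G_{\ge g+b}$. For each $g$, replace every $D\in\mathcal G_g$ by $\psi_gD$ and apply Theorem 2.4 to this group, with the weights rescaled. Give the resulting weights to the original scenarios.

The modified group has rank
$$r(\mathcal G_g\mid\mathcal G_{\ge g+b})\le r(\mathcal G_{\ge g})-r(\mathcal G_{\ge g+b}).$$
These ranks sum to at most $bn$, so the total size is $O(n^{2-1/t}\ell^{13}/\epsilon^3)$.

Apply Claim 2.1 with $H$ the union of optimal forests for the scenarios in $\mathcal G_{\ge g+b}$. It shows that replacing $D$ by $\psi_gD$ changes its cost by at most $\sum_{g'\ge g+b}2^{-g'}Q_{g'}(d)$. Under either $w$ or $w'$, the group $\mathcal G_g$ has total weight at most $m^22^{g+1}$. The replacement therefore changes each of $Q(d)$ and $Q'(d)$ by at most
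$$\sum_{g'}m^22^{2-b}Q_{g'}(d)\le\epsilon\,Q(d).$$
So we obtain an $\alpha(1+O(\epsilon))$-sparsifier with probability at least $1-n^{-4}$.

It remains to remove $m$ from the size bound. Merge scenarios that have the same components, so that $m\le n^n$. Run the procedure above with $n$ in place of $t$, for which $\alpha=1$. This leaves $\mathrm{poly}(n/\epsilon)$ scenarios. Now run it with the given $t$. In this second run $\ell=O(\log(n/\epsilon))$. Rescaling $\epsilon$ by a constant completes the proof. □

## 3. THE SPARSIFICATION ALGORITHM

We work in the setting of Theorem 2.4, and discard scenarios of rank zero.

### 3.1 High-Level Algorithm

The algorithm removes scenarios in *rounds*, and each round collects twice as many bundles as the previous one. A scenario that survives a round is nearly spanned by each bundle of that round, so it can be sampled at a lower rate. The bundles come in *levels*. A bundle of a higher level is smaller and spans less accurately, so we can afford more of them.

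Let $C_1,C_2$ be sufficiently large absolute constants, and put $\beta=C_1\ell^4$. Let $J$ be the largest positive integer with $(\beta2^J)^t\le n$, or $J=0$ if there is none. In both cases $2^J>n^{1/t}/(2\beta)$ and $J+1\le\ell$. Set

$$N=\Big\lceil \frac{C_2\,\ell^6\,n}{\epsilon^3\,2^J}\Big\rceil=O\big(n^{1-1/t}\ell^{10}/\epsilon^3\big). \tag{3.1}$$

### 3.2 Phase I: Building Bundles

Initially all scenarios are unassigned. We run rounds $a=1,2,\dots$ until none is left. Round $a$ processes the levels $j=J,J-1,\dots,0$ in this order. At level $j$ it builds $N2^{a+j}$ bundles, one after another, as follows.

> Start with $A=\emptyset$. While some unassigned scenario $D$ has $r(D\mid A)\ge2^j$, assign $D$ to $A$.

Bundles may be empty. Once one is empty, so are the remaining bundles of that level and round. We skip these, which makes the running time polynomial. The stopping rule gives the property we need.

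**Claim 3.1** *If $D$ is unassigned when a level-$j$ bundle $A$ is completed, then $r(D\mid A)<2^j$.*

### 3.3 Phase II: Sampling

Independently keep each scenario of round $a$ with probability $2^{1-a}$. If it is kept, multiply its weight by $2^{a-1}$.

**Claim 3.2** *There are at most $\ell$ rounds, and $w'_D\le m\,w_D$ for all $D$. With probability at least $1-2^{-8\ell}$, at most $4\ell^2Nr$ scenarios are kept.*

PROOF. If round $a+1$ takes place, then all $N2^a$ level-0 bundles of round $a$ are nonempty, and so $2^a\le m$. This proves the first sentence.

A level-$j$ bundle has at most $r/2^j$ scenarios. Hence round $a$ assigns at most $(J+1)N2^ar$ scenarios, of which at most $2\ell Nr$ are kept in expectation. Sum over the rounds and apply the Chernoff bound. □

Together with (3.1), this gives the size bound in Theorem 2.4.

## 4. ANALYSIS OF THE ALGORITHM

All scenarios of round 1 are kept. So fix $a\ge1$, let $\mathcal D$ be the scenarios of round $a+1$, and put
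$$R=N2^a,\qquad e_k=\frac{4J+1}{R\,2^k}.$$
If $Q(d)=0$ then $Q'(d)=0$, so by scaling it suffices to consider metrics with $Q(d)=1$. The heart of the analysis is the following bound, which covers all such metrics.

**Theorem 4.1** *For each $1\le k\le J$, there is a set $\mathcal N_k\subseteq\mathbb R^{\mathcal D}$ with $\log|\mathcal N_k|\le(\beta2^k)^t$ and the following property. For every metric $d$ with $Q(d)=1$, some $v\in\mathcal N_k$ satisfies*
$$\mathsf{opt}_d(D)-e_k\le v_D\le\alpha\big(\mathsf{opt}_d(D)+e_k\big)\qquad\text{for all }D\in\mathcal D .$$

We prove this in Sections 4.1–4.3, by describing a suitable $v$ in few bits to a decoder who knows the bundles but not $d$. Section 4.4 then bounds the sampling error.

### 4.1 Contracting a Cheap Bundle

Fix $d$ with $Q(d)=1$. The $R2^j$ level-$j$ bundles of round $a$ are disjoint, and all weights are at least 1. So one of these bundles, call it $A_j$, satisfies

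$$\sum_{D\in A_j}\mathsf{opt}_d(D)\le\frac1{R2^j}. \tag{4.1}$$

By Claim 3.1, $r(D\mid A_0)=0$ for every $D\in\mathcal D$. Any solution for $A_0$ thus also serves $D$, and

$$\mathsf{opt}_d(D)\le1/R\le e_0\qquad\text{for all }D\in\mathcal D. \tag{4.2}$$

Now fix $k$, and put
$$K=2^k,\qquad\eta=\frac1{RK},\qquad\Delta_j=\frac\eta{2^j}.$$
Contract each component of $A_k$ to a point. Let $V'$ be the resulting set of points, and $d'$ the resulting shortest-path metric. For every scenario $D$, fix a spanning forest $D'$ of its image on $V'$, chosen without reference to $d$. Contraction cannot increase costs, and by (4.1) the components of $A_k$ can be connected at total cost at most $\eta$. Hence

$$\mathsf{opt}_d(D)-\eta\le\mathsf{opt}_{d'}(D')\le\mathsf{opt}_d(D). \tag{4.3}$$

Let $A'_j=\bigcup_{D\in A_j}D'$, so that $A'_k$ is empty. The bundle $A_k$ was completed before $A_{k-1},\dots,A_0$ were begun. Claim 3.1 therefore gives two facts:

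- **(a)** $D'$ has fewer than $K$ pairs, for every $D$ in $\mathcal D\cup A_0\cup\dots\cup A_{k-1}$.
- **(b)** $r(D'\mid A'_j)<2^j$, for every $D\in\mathcal D$ and $0\le j\le k$.

### 4.2 Moving Terminals to Anchors

**Clusters.** Apply Theorem 2.3 to $d'$ with each of $\Delta_0,\dots,\Delta_{k-1}$. Let $\mathcal L_j$ be the common refinement of the partitions for $\Delta_0,\dots,\Delta_j$. Then $\mathcal L_{j+1}$ refines $\mathcal L_j$, and the clusters of $\mathcal L_j$ have diameter at most $\Delta_j$. Two points $u,v$ are separated by $\mathcal L_j$ with probability at most $2C\log n\cdot d'(u,v)/\Delta_j$.

For each $j<k$ and each $D\in A_j$, fix an optimal forest for $D'$ in $d'$. Let $x_j$ count the edges of these forests, with multiplicity, whose ends are separated by $\mathcal L_j$. By (4.1) and (4.3) the forests have total length at most $K\Delta_j$, so $\mathbf E[x_j]\le2CK\log n$. Fix an outcome for which
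$$x:=\sum_{j<k}x_j\le2CkK\log n=O(K\ell^2).$$

A *cut pair of level $j$* is a pair of $A'_j$ that is separated by $\mathcal L_j$. Let $Y_j$ be the set of endpoints of cut pairs of levels $j,\dots,k-1$, with $Y_k=\emptyset$. For each $j<k$, choose one point in every cluster of $\mathcal L_j$ that meets $Y_j$, and call it the *anchor* of that cluster.

**Lemma 4.2** *There are at most $Kx$ cut pairs and at most $2kx$ anchors.*

PROOF. Suppose $D\in A_j$ has a cut pair of level $j$. Its optimal forest joins the two ends of the pair, so it has an edge leaving the cluster of each end. Thus at most $x_j$ scenarios of $A_j$ have cut pairs of level $j$, and by (a) each has fewer than $K$.

The same observation shows that the ends of these pairs lie in at most $2x_j$ clusters of $\mathcal L_j$. The partitions are nested, so each $Y_j$ meets at most $2x$ clusters of $\mathcal L_j$. □

**Parts.** The clusters may be expensive to describe, so we use finer partitions that the decoder can compute. Let $\mathcal P_k$ be the partition of $V'$ into singletons. For $j=k-1,\dots,0$, obtain $\mathcal P_j$ from $\mathcal P_{j+1}$ by merging along every pair of $A'_j$ that is not a cut pair of level $j$. By induction, $\mathcal P_j$ refines $\mathcal L_j$ for $j<k$.

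Call a part of $\mathcal P_j$ *marked* if it meets $Y_j$. A part of $\mathcal P_j$ that contains a marked part of $\mathcal P_{j+1}$ is itself marked. A pair of $A'_j$ that leaves a part of $\mathcal P_j$ must be a cut pair, and hence:

- **(c)** Every unmarked part of $\mathcal P_j$ is a union of components of $A'_j$.

**The maps.** Let $\varphi_k$ be the identity on $V'$. For $j=k-1,\dots,0$, define $\varphi_j(v)$ by the first rule that applies.

1. If the part of $v$ in $\mathcal P_{j+1}$ is marked, let $\varphi_j(v)=\varphi_{j+1}(v)$.
2. If the part of $v$ in $\mathcal P_j$ is marked, let $\varphi_j(v)$ be the anchor of the cluster of $v$ in $\mathcal L_j$.
3. Otherwise, let $\varphi_j(v)$ be the lowest-numbered point in the part of $v$ in $\mathcal P_j$.

Thus $\varphi_j$ sends each point of a marked part of $\mathcal P_j$ to an anchor. It collapses each unmarked part to one of that part's own points.

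**Lemma 4.3** *For every $D\in\mathcal D$, all terminals of $\varphi_0D'$ are anchors, and*
$$|\mathsf{opt}_{d'}(\varphi_0D')-\mathsf{opt}_{d'}(D')|\le4k\eta .$$

PROOF. By (b) and (c), no pair of $D'$ leaves an unmarked part of $\mathcal P_0$. Pairs inside such a part are collapsed by $\varphi_0$, and the ends of all other pairs go to anchors.

For the cost bound, compare $\varphi_{j+1}$ with $\varphi_j$. They agree on the marked parts of $\mathcal P_{j+1}$. On an unmarked part $P$ of $\mathcal P_{j+1}$ both maps are constant, and both values lie in the cluster of $\mathcal L_j$ containing $P$. These values are therefore within distance $\Delta_j$.

Let $H$ contain an edge between the two values for each unmarked $P$ that some pair of $D'$ leaves. By (c), each such $P$ contains a component of $A'_{j+1}$ that is a non-isolated vertex of the contracted graph $D'/A'_{j+1}$. By (b), this graph has rank less than $2^{j+1}$, so there are fewer than $2^{j+2}$ such parts. Hence $d'(H)\le2^{j+2}\Delta_j=4\eta$.

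Claim 2.1 applies to $\varphi_{j+1}$, $\varphi_j$ and $H$. Summing over $j=0,\dots,k-1$ proves the lemma. □

### 4.3 Counting Descriptions

**Proof of Theorem 4.1.** The description has three pieces.

*The bundles.* We name $A_0,\dots,A_k$, using $O(\ell^2)$ bits. This determines $V'$ and all the forests $D'$.

*The maps.* We list the cut pairs of each level. For each $j<k$ and $y\in Y_j$, we also name the anchor of the cluster of $y$ in $\mathcal L_j$. By Lemma 4.2 this takes $O(K^2\ell^4)$ bits. The decoder can now compute the partitions $\mathcal P_j$ and their marks. It also knows the anchor needed in rule 2, because a marked part lies in one cluster and contains a point of $Y_j$. So it can compute $\varphi_0$.

*The table.* For every set $X$ of at most $t$ anchors, we record $\mathsf{st}_{d'}(X)$, rounded up to a multiple of $\eta/(2K)$. If $\mathsf{st}_{d'}(X)>10K\eta$, we record $\infty$. There are $O(K\ell^3)$ anchors, and each entry takes $O(\ell)$ bits.

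Since $t\ge2$ and $C_1$ is large, the total length is at most $(\beta K)^t$ bits.

The decoder lets $v_D$ be the least total table value of a hypergraph that connects every pair of $\varphi_0D'$, using sets of at most $t$ terminals of $\varphi_0D'$. We take $\mathcal N_k$ to be the set of vectors obtained in this way.

Write $z=\mathsf{opt}_{d'}(\varphi_0D')$. Table entries never underestimate, so $v_D\ge z$. For the other direction, (4.2), (4.3) and Lemma 4.3 give
$$z\le K\eta+4k\eta\le5K\eta .$$
Apply Theorem 2.2 to the terminals in each tree of an optimal forest. This yields a feasible hypergraph of true cost at most $\rho_tz$. If $D$ has at most $t$ terminals, we instead use the terminal sets of the trees themselves, at cost $z$.

In both cases the cost is at most $\alpha z\le10K\eta$, so every set used has a finite entry. By (a) there are fewer than $2K$ terminals, so after dropping redundant sets we use fewer than $2K$ sets. Rounding thus adds at most $\eta$, and $v_D\le\alpha z+\eta$. Combining this with (4.3) and Lemma 4.3,
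$$\mathsf{opt}_d(D)-(4k+1)\eta\le v_D\le\alpha\big(\mathsf{opt}_d(D)+(4k+1)\eta\big).$$
Finally, $(4k+1)\eta\le e_k$. □

### 4.4 Bounding the Sampling Error

For each metric $d$ in the given set, scaled so that $Q(d)=1$, fix vectors $v^k\in\mathcal N_k$ as in Theorem 4.1. Say that $D\in\mathcal D$ has *class $k$* if $k$ is the least index in $\{1,\dots,J\}$ with $v^k_D\ge e_k/\epsilon$, and in this case put $f_D=v^k_D$. If there is no such index, call $D$ *residual* and put $f_D=\mathsf{opt}_d(D)$.

**Lemma 4.4** *For every $D\in\mathcal D$,*
$$\frac{\mathsf{opt}_d(D)}{1+\epsilon}\le f_D\le\frac{\alpha\,\mathsf{opt}_d(D)}{1-2\epsilon}\le3\,\mathsf{opt}_d(D). \tag{4.4}$$
*Moreover, $f_D\le12e_k/\epsilon$ if $D$ has class $k$, and $f_D\le12e_J/\epsilon$ if $D$ is residual.*

PROOF. If $D$ has class $k$, then $e_k\le\epsilon f_D$. Substituting this into Theorem 4.1 and using $\alpha\le2$ gives (4.4). For residual $D$, (4.4) is immediate.

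If $v^i_D<e_i/\epsilon$, then $\mathsf{opt}_d(D)\le2e_i/\epsilon$. By (4.2), the latter bound also holds for $i=0$. For class $k$, use it with $i=k-1$, together with $e_{k-1}=2e_k$ and (4.4). For residual $D$, use it with $i=J$. □

**Proof of Theorem 2.4.** Let $u^k$ be the vector equal to $f$ on class $k$ and zero elsewhere. Define $u^{\rm res}$ in the same way for the residual scenarios.

The vector $u^k$ is determined by $v^1,\dots,v^k$. So, as $d$ varies, the logarithm of the number of possible $u^k$ is at most
$$\sum_{i\le k}(\beta2^i)^t\le\sum_{i\le k}n\,2^{i-J}\le2n\,2^{k-J}.$$
There are at most $n^n$ possible vectors $u^{\rm res}$. Giving $u^{\rm res}$ the index $k=J$, we have at most $2^{2\ell n2^{k-J}}$ possibilities in every case.

Fix one such vector $u$, with index $k$. The sum $\sum_{D\in\mathcal D}w'_Du_D$ has independent nonnegative terms. Its mean is $\sum_{D\in\mathcal D} w_Du_D$, which is at most 3 by (4.4). By Lemma 4.4, each term is at most
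$$2\cdot2^a\cdot\frac{12e_k}{\epsilon}\le U:=\frac{96\,\ell}{\epsilon N2^k}.$$
The variance is therefore at most $3U$. By Bernstein's inequality and (3.1), the sum deviates from its mean by more than $\epsilon/\ell^2$ with probability at most
$$2\exp\Big(-\frac{\epsilon^2}{7U\ell^4}\Big)\le2\exp\Big(-\frac{C_2}{672}\,\ell\, n\,2^{k-J}\Big).$$

For large $C_2$, a union bound over the possible vectors fails with probability at most $2^{-10\ell}$. There are at most $\ell$ rounds, and each has at most $\ell$ classes, counting the residual one. Put $f_D=\mathsf{opt}_d(D)$ for the scenarios of round 1. Then, with probability at least $1-2^{-8\ell}$, every metric in the set satisfies
$$\Big|\sum_Dw'_Df_D-\sum_Dw_Df_D\Big|\le\epsilon .$$
By (4.4) and $Q(d)=1$, this gives
$$\frac{1-2\epsilon}{\alpha}\Big(\frac1{1+\epsilon}-\epsilon\Big)\le Q'(d)\le(1+\epsilon)\Big(\frac{\alpha}{1-2\epsilon}+\epsilon\Big).$$
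Claim 3.2 supplies the remaining assertions. □

## 5. LOWER BOUNDS

We build a collection of small trees that the first-stage purchase can switch on individually, and that many disjoint blocks of scenarios share.

### 5.1 From Templates to Instances

A *template* consists of two objects:

- a tree $T$ with leaves $1,\dots,t$, at most $2t$ vertices, and positive edge lengths of total $L$;
- a code $\mathcal C\subseteq[q]^t$ with $q^\kappa$ words, for an integer $\kappa\ge1$.

The elements of $[t]\times[q]$ are called *ports*. For $B\subseteq\mathcal C$, the graph $H_B$ consists of the ports and one copy $T_y$ of $T$ for each $y\in B$. Leaf $i$ of $T_y$ is identified with the port $(i,y_i)$.

For $z\in\mathcal C$, let $X_z=\{(i,z_i):i\in[t]\}$. The graph $H_B$ projects naturally to $T$, and every tree in $H_B$ containing $X_z$ projects onto all of $T$. So such a tree has length at least $L$, and this is attained if $z\in B$. The template has *gap $\sigma>1$* if the length is at least $\sigma L$ whenever $z\notin B$.

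**Lemma 5.1** *A template with gap $\sigma$ yields a graph with $O(tq^\kappa)$ vertices and edges, and $q^{2\kappa-1}$ equally likely scenarios with $t$ terminals each, with the following property. For $\alpha<\sigma$, every $\alpha$-sparsifier keeps at least a fraction $(\sigma^2-\alpha^2)/(\sigma^2+\alpha^2t\sigma)$ of the scenarios.*

PROOF. Call an edge of cost $\sigma L$ a *switch*. Start with the ports and a separate copy $T_y$ of $T$ for each $y\in\mathcal C$. Join leaf $i$ of $T_y$ to the port $(i,y_i)$ by a switch.

Now add $q^{\kappa-1}$ *blocks*. Block $j$ has a hub and a private copy of each port. Each private copy is joined by one switch to its port and by another to the hub. For every $z\in\mathcal C$, the scenario $D_{j,z}$ asks to connect the private copies of $X_z$ in block $j$. Scale all weights to 1.

For $B\subseteq\mathcal C$, let the purchase $F_{j,B}$ consist of:

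- the switches between block $j$ and the ports;
- the switches at the leaves of $T_y$, for all $y\in B$;
- the hub switches of all blocks other than $j$.

After this purchase, scenarios outside block $j$ cost nothing. A tree for $D_{j,z}$ either pays for a switch or stays within $H_B$. So $D_{j,z}$ costs exactly $L$ if $z\in B$, and at least $\sigma L$ otherwise. It never costs more than $t\sigma L$, because it can use the hub.

Given an $\alpha$-sparsifier, let $B$ be the set of words it keeps in block $j$. Let $W$ be their total new weight, and put $\theta=|B|/|\mathcal C|$. The purchase $F_{j,B}$ gives
$$(1-\theta)\sigma L|\mathcal C|\le Q(F_{j,B})\le\alpha\,Q'(F_{j,B})=\alpha LW .$$
The purchase $F_{j,\mathcal C\setminus B}$ gives
$$\sigma LW\le Q'(F_{j,\mathcal C\setminus B})\le\alpha\,Q(F_{j,\mathcal C\setminus B})\le\alpha(1+\theta t\sigma)L|\mathcal C| .$$
Together these imply $(1-\theta)\sigma^2\le\alpha^2(1+\theta t\sigma)$, which is the claimed bound on $\theta$. This holds in every block. □

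Suppose $t$, $\kappa$ and $\alpha<\sigma$ are fixed, and templates exist for all large primes $q$. Choose $q=\Theta(n^{1/\kappa})$ and pad the graph with pendant vertices. Lemma 5.1 then gives

$$s_t(n,\alpha)=\Omega(n^{2-1/\kappa}). \tag{5.1}$$

### 5.2 Stars and Binary Trees

**Lemma 5.2** *A star with $t$ unit edges and the code $[q]^t$ has gap $1+1/t$. For $t=2$, it has gap 3.*

PROOF. A tree with exactly $t$ edges that contains $X_z$ has just one other vertex. Since ports are not adjacent, that vertex is a center adjacent to all of $X_z$, which forces $z\in B$. So if $z\notin B$, at least $t+1$ edges are needed.

For $t=2$, a path from $(1,z_1)$ to $(2,z_2)$ passes through an odd number of copies of $T$. If $z\notin B$, it passes through at least three. □

The gap of a star is small compared with $\rho_t-1$. To match Theorem 1.3, we combine the tree of Borchers and Du with a code of large distance. Let $T$ be the complete binary tree of height $h$, with $t=2^h$ leaves. Leaf edges have length 2, and the edge above a vertex of height $g\ge1$ has length $2^g$. Then $L=(h+1)t$, and each leaf is at distance $2^g$ from its ancestor of height $g\ge1$.

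For a prime $q\ge t$ and $1\le\kappa\le t$, let $\mathcal C$ be the Reed–Solomon code [21] of length $t$ and dimension $\kappa$ over $\mathbb F_q$. Distinct words differ in at least $t-\kappa+1$ positions.

**Lemma 5.3** *This template has gap $1+\dfrac{t-\kappa+1}{(h+1)t}$.*

PROOF. Let $z\notin B$, and let $S$ be a minimal tree in $H_B$ containing $X_z$. It contains the root of some copy $T_y$, and $y\ne z$. Explore $S$ from this root, stopping at ports, and let $S_0\subseteq T_y$ be the subtree explored. By minimality, $S_0$ is a union of root-to-leaf paths of $T_y$. Let $I\subseteq[t]$ be the set of leaves that it reaches.

The rest of $S$ consists of disjoint trees $S_i$ for $i\in I$, where $S_i$ hangs from the port $(i,y_i)$. Each point of $X_z$ lies in exactly one $S_i$. Let $n_i$ be the number of positions $i'$ with $z_{i'}\ne y_{i'}$ and $(i',z_{i'})\in S_i$. Then $\sum_in_i\ge t-\kappa+1$.

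Suppose $n_i>0$. Then $S_i$ contains a port other than $(i,y_i)$, so it has an edge. Its projection is a subtree of $T$ containing leaf $i$, and the top vertex of this subtree has some height $g\ge1$. The points of $X_z$ in $S_i$ project to distinct leaves below this vertex, so $n_i\le2^g$.

The projection of $S_i$ includes the path from leaf $i$ to this vertex, which has length $2^g$. But that path is also in the projection of $S_0$. We can therefore delete edges of total length at least $n_i$ from $S_i$ without changing the projection of $S$.

Do this for all $i$. What remains still projects onto $T$, so $S$ has length at least $L+\sum_in_i\ge L+t-\kappa+1$. □

### 5.3 Combining the Bounds

**Proof of Theorem 1.2.** The lower bounds follow from (5.1) and Lemma 5.2, with $\kappa=t$. For (iii) we use $s\ge s_2$. The upper bounds follow from Theorem 1.3. For (iii) we take $t=2$, where $\rho_2=2$. □

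**Proof of Theorem 1.1.** For the upper bound, take $t=2^{\lceil1/\epsilon\rceil+1}\le4/\delta$. Then
$$\rho_t\le1+\frac{\epsilon}{1+\epsilon}\le1+\epsilon-\frac{\epsilon^2}2 .$$
Apply Theorem 1.3 with accuracy $\epsilon^2/2$.

For the lower bound, take $h=\lfloor1/\epsilon\rfloor-2$ and $\kappa=\lfloor\epsilon2^h\rfloor$. Since $\epsilon\le1/5$, we have $\epsilon2^h\ge1$, and so
$$\kappa\ge\epsilon2^{h-1}\ge\frac{\epsilon}{16\delta}.$$
Also $h+1\le(1-\epsilon)/\epsilon$. The gap in Lemma 5.3 therefore exceeds $1+(1-\epsilon)/(h+1)\ge1+\epsilon$. Now (5.1) gives $s(n,1+\epsilon)=\Omega(n^{2-16\delta/\epsilon})$. □

The two savings in the exponent in Theorem 1.1 differ by a factor of $64/\epsilon$. We leave open how to close this gap, and how $s(n,\alpha)$ behaves for $\alpha\ge3$.

## References

[1] Z. Bao, D. Cai, X. Chen, Y. He, C. Zhang. Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777, 2026.

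[2] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *37th FOCS*, 1996.

[3] A. Benczúr, D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In *28th STOC*, 1996.

[4] A. Borchers, D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM J. Comput.*, 26(3):857–869, 1997.

[5] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162:73–141, 1989.

[6] G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 34(2):358–372, 2005.

[7] M. Charikar, C. Chekuri, M. Pál. Sampling bounds for stochastic optimization. In *APPROX-RANDOM*, 2005.

[8] Y. Chen, S. Khanna, A. Nagda. Near-linear size hypergraph cut sparsifiers. In *61st FOCS*, 2020.

[10] J. Dupačová, N. Gröwe-Kuska, W. Römisch. Scenario reduction in stochastic programming. *Math. Program.*, 95:493–511, 2003.

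[11] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69(3):485–497, 2004.

[12] W. S. Fung, R. Hariharan, N. Harvey, D. Panigrahi. A general framework for graph sparsification. In *43rd STOC*, 2011.

[13] A. Gupta, A. Kumar. A constant-factor approximation for stochastic Steiner forest. In *41st STOC*, 2009.

[14] A. Gupta, A. Kumar. Greedy algorithms for Steiner forest. In *47th STOC*, 2015.

[15] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying sums of norms. In *64th FOCS*, 2023.

[16] M. Langberg, L. Schulman. Universal $\epsilon$-approximators for integrals. In *21st SODA*, 2010.

[18] D. Lokshtanov, F. Panolan, M. S. Ramanujan, S. Saurabh. Lossy kernelization. In *49th STOC*, 2017.

[19] H. Nagamochi, T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7:583–596, 1992.

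[20] D. Peleg, A. Schäffer. Graph spanners. *J. Graph Theory*, 13(1):99–116, 1989.

[21] I. Reed, G. Solomon. Polynomial codes over certain finite fields. *J. SIAM*, 8(2):300–304, 1960.

[22] A. Rafiey, Y. Yoshida. Sparsification of decomposable submodular functions. In *36th AAAI*, 2022.

[23] D. B. Shmoys, C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *J. ACM*, 53(6):978–1012, 2006.

[24] M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 52(1):1–24, 2005.
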